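\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\vg}{\mathtt g}
\newcommand{\sW}{\mathscr W}
\newcommand{\fY}{\mathfrak Y}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\title[Fej\'er--Riesz factorization by reflections]
{Noncommutative Fej\'er--Riesz factorization by reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

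\begin{document}

\begin{abstract}
Let $\sW$ be a free semigroup or a free product of copies of $\ZZ_2$, and
let $\fY$ be a finitely generated group. Klep, Levenson and McCullough
showed that a strictly positive matrix-valued trigonometric polynomial on
$\sW\times\fY$ factors as $B^*B$, with $B$ analytic and with no increase
of the shortlex degree in $\sW$. We give a short proof that uses only
Hahn--Banach separation and elementary Hilbert space geometry. The unitary
representing a generator $x_j$ is given by one formula: reflect in the
graph of multiplication by $x_j$, then exchange the two coordinates. The
required relations hold because they are symmetries of that graph. No
matrix completion, extension lemma or $C^*$-algebra is needed. The uniform
bound on the degree in $\fY$, and the operator-valued theorem for finite
$\fY$, follow in a paragraph each.
\end{abstract}

\maketitle

\section{Introduction}

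By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial of
degree $n$ on the circle equals $|q|^2$ for an analytic polynomial $q$ of
degree $n$. Rosenblum \cite{Ro68} allowed operator coefficients, and
Dritschel \cite{Dr04} treated strictly positive polynomials in several
commuting variables.

In noncommuting variables there are results of two kinds. Over free
semigroups and free groups, positive polynomials factor with sharp control
of the support \cite{Mc01,BT07,Oz13}. Over a general group, strictly
positive polynomials factor, but the support is not controlled
\cite{HM04}. Klep, Levenson and McCullough \cite{KLM25} combined the two:
on a direct product, the sharp bound survives in the free coordinate.
This yields degree bounds for certificates of Bell inequalities. The
purpose of this note is to give a simpler proof of their theorem.

\subsection{Notation}

Let $\sW$ be either the free semigroup on $x_1,\dots,x_\vg$, including the
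empty word, or the group
$\ZZ_2^{*\vg}=\langle x_1,\dots,x_\vg\mid x_j^2=e\rangle$. Let $\Gamma$ be
the free group on $x_1,\dots,x_\vg$ in the first case and $\ZZ_2^{*\vg}$
in the second. Reduced words in $\sW$ are compared by length, with ties
broken lexicographically. This is the \emph{shortlex order}. Fix
$w\in\sW$ and put $\sW_{\le w}=\{v\in\sW: v\le w\}$. Since shorter words
come first,
\begin{equation}\label{e:suffix}
 \text{every suffix of a reduced word in $\sW_{\le w}$ lies in $\sW_{\le w}$.}
\end{equation}
Nothing else about the order will be used.

For a subset $E$ of a group, write $E^{-1}E=\{s^{-1}t:s,t\in E\}$. Let
$\fY$ be a group, and let $y\subseteq\fY$ be a finite set generating a
monoid $\cY$ with $\fY=\cY^{-1}\cY$. Any finite symmetric generating set
has this property. Let $\cY_{\le M}$ consist of the products of at most
$M$ elements of $y$. Set
\[
 G=\Gamma\times\fY,\qquad
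 T=\sW_{\le w}\times\fY,\qquad
 T_M=\sW_{\le w}\times\cY_{\le M},
\]
and view $\Gamma$ and $\fY$ as commuting subgroups of the countable group
$G$. A \emph{representation} is a unitary representation of $G$ on a
separable complex Hilbert space.

A \emph{polynomial} is a finite sum $B=\sum_{g\in G}B_g\,g$ whose
coefficients are complex matrices of a common size. Polynomials are
multiplied as in the group algebra, and
\[
 B^*=\sum B_g^*\,g^{-1},\qquad
 B(\pi)=\sum B_g\otimes\pi(g),\qquad
 \|B\|_1=\sum\|B_g\|.
\]
A \emph{trigonometric polynomial of bidegree at most $(w,M)$} is a
polynomial supported in $T_M^{-1}T_M$. An \emph{analytic polynomial of
bidegree at most $(w,M)$} is one supported in $T_M$. For an operator $Z$,
we write $Z\succ0$ if $\langle Z\xi,\xi\rangle>0$ for all $\xi\ne0$, and
$Z\succeq0$ if $\langle Z\xi,\xi\rangle\ge0$ for all $\xi$. In particular,
$Z\succ0$ does not require a positive lower bound.

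\subsection{Main results}

The following is \cite[Theorem 1.1]{KLM25}.

\begin{theorem}[Klep, Levenson, McCullough]\label{t:main}
Let $A$ be an $M_K(\CC)$-valued trigonometric polynomial of bidegree at
most $(w,M)$, and suppose $A(\pi)\succ0$ for every representation $\pi$.
Then
\[
 A=B^*B
\]
for some positive integers $K',M'$ and some $M_{K',K}(\CC)$-valued
analytic polynomial $B$ of bidegree at most $(w,M')$.
\end{theorem}

The proof is completed in Subsection~\ref{ss:main}. The other
factorization results of \cite{KLM25} can be deduced from the theorem.
The first corollary below is \cite[Theorem 7.2]{KLM25}. The second is
\cite[Theorem 1.6 and Remark 1.7]{KLM25}, apart from the dimension bound
mentioned in that remark.

\begin{corollary}\label{c:uniform}
Given $w,M,K$ and $\epsilon>0$, a single $M'$ serves in
Theorem~\ref{t:main} for all $A$ such that $A_e=I$ and
$A(\pi)\succeq\epsilon I$ for every representation $\pi$.
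\end{corollary}

\begin{corollary}\label{c:finite}
Suppose $\fY$ is finite and $\cE$ is a Hilbert space. Let $A$ be supported
in $T^{-1}T$, with bounded operators on $\cE$ as coefficients. If
$A(\pi)\succeq0$ for every representation $\pi$, then $A=B^*B$ for some
$B$ supported in $T$ whose coefficients are bounded operators
$\cE\to\cE^{|T|}$.
\end{corollary}

\begin{remark}[Earlier proofs]\label{r:earlier}
The argument in \cite{KLM25} first obtains a uniform lower bound for $A$.
It then uses a Parrott theorem for functions on a group, a separate matrix
completion theorem for each choice of $\sW$, a dilation, a compactness
argument for nested truncations, and the theorems of Arveson and Choi on
completely positive maps.

The closest work is by Jindal, Klep, Levenson and McCullough
\cite[Theorem 1.4 and Remark 1.6]{JKLM26}, who avoid the completions and
truncations. They separate with an order unit and form a truncated
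Gelfand--Naimark--Segal (GNS) space $\cH$. The generators act on subspaces
of $\cH$, and an absorption lemma extends them equivariantly to
$\cH\otimes\ell^2(\mathbb N)$ \cite[Theorem 3.1 and Lemma 3.3]{JKLM26}.
This gives factorization for positive invertible elements of a maximal
$C^*$-tensor product. A further argument, using states and the
representations of matrix algebras over a $C^*$-algebra, passes to the
hypothesis $A(\pi)\succ0$. Their theorem covers free factors and
coefficients that are not treated here. It bounds word length and allows
inverse letters, so as stated it does not give the analytic shortlex
bound of Theorem~\ref{t:main}.
\end{remark}

\begin{remark}[The present proof]\label{r:present}
We keep the outline of separation followed by a truncated GNS
construction, which is used in \cite{JKLM26} and goes back at least to
\cite{HM04,HMP04}. Two stages are removed.

The first is the extension stage. Each generator is defined on all of
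$\cH\oplus\cH$ at once, as a product of two reflections; see
\eqref{e:U}. Thus there is no partially defined operator to pass to the
quotient, no comparison of orthogonal complements, and no infinite
amplification. The same formula serves both choices of $\sW$ and every $w$.

The second is the $C^*$-algebraic stage. Building $\cH$ from row
polynomials produces a vector that contradicts $A(\pi)\succ0$ directly.

For $w=e$, Theorem~\ref{t:main} is the Positivstellensatz for $\fY$
without degree bounds, and the argument below reduces to its usual proof.
The degree bound costs only the two middle paragraphs in the proof of
Proposition~\ref{p:rep}.
\end{remark}

\begin{remark}[Sources]\label{r:sources}
The individual devices are classical. Exchanging vectors of equal length
by a reflection is familiar from Householder \cite{Ho58}. Written as a
block matrix, the unitary \eqref{e:U} is, up to signs, the Halmos dilation
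\cite{Ha50} of a partial isometry. Choi \cite{Ch80} applied that dilation
to free groups, and Netzer and Thom \cite{NT13} used Choi's trick for sums
of squares. It is also applied to isometries in
\cite[Proposition 5.1]{KLM25}, after all the completions have been made.
The observation here is that it can be applied to the truncated data, where
the symmetries of the graph give both commutation with $\fY$ and the
relation $x_j^2=e$. Lemma~\ref{l:unit} is the standard fact that $1$ is an
order unit in a group algebra (see \cite{Oz13}), with supports recorded.
The translation at the end of Subsection~\ref{ss:main} is Ore's common
denominator argument, as in \cite[Lemma 3.6]{KLM25}.
\end{remark}

\subsection{Guide to the paper}

Section~\ref{s:functional} attaches a positive functional to a polynomial
that does not factor. The separation theorem stated there is the only
result quoted in the proof of Theorem~\ref{t:main}.
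Section~\ref{s:reflections} turns the functional into a representation.
Section~\ref{s:proofs} proves the theorem and its corollaries, and
Section~\ref{s:example} shows that a condition such as \eqref{e:suffix}
is needed.

\section{From squares to positive functionals}\label{s:functional}

This section contains the separation step. Fix $K$. For nonempty
$E\subseteq G$, let $\Sigma(E)$ be the set of all $B^*B$, where $B$ is a
polynomial supported in $E$ with $K$ columns and any finite number of
rows. Stacking factors shows that $\Sigma(E)$ is a convex cone. It
contains each constant matrix $D\succeq0$, since
$D=(D^{1/2}s)^*(D^{1/2}s)$ for $s\in E$.

\begin{lemma}\label{l:unit}
If $H=H^*$ is an $M_K(\CC)$-valued polynomial supported in $E^{-1}E$ and
$r\ge\|H\|_1$, then $rI+H\in\Sigma(E)$.
\end{lemma}

\begin{proof}
Given $g$ in the support of $H$, write $g=s^{-1}t$ with $s,t\in E$ and
put $C=H_g/\|H_g\|$. Then
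\[
 2I+Cg+C^*g^{-1}=(Is+Ct)^*(Is+Ct)+(I-C^*C)\in\Sigma(E).
\]
Multiply by $\|H_g\|/2$, sum over $g$, and add $(r-\|H\|_1)I$.
\end{proof}

We use the Hahn--Banach theorem in the form due to Eidelheit and Kakutani;
see \cite[Theorem 3]{Oz13}.

\begin{quote}
\emph{Let $\Sigma$ be a convex cone in a real vector space $V$. Suppose
$u\in\Sigma$ is an algebraic interior point, that is, for each $h\in V$ we
have $ru+h\in\Sigma$ for all large $r$. Then for each
$a\in V\setminus\Sigma$ there is a linear $\lambda:V\to\mathbb R$ with
$\lambda\ge0$ on $\Sigma$, $\lambda(u)=1$ and $\lambda(a)\le0$.}
\end{quote}

Let $\cV$ be the space of $M_K(\CC)$-valued polynomials supported in
$T^{-1}T$.

\begin{lemma}\label{l:separate}
If $A=A^*\in\cV\setminus\Sigma(T)$, then there is a linear
$\lambda:\cV\to\CC$ with $\lambda\ge0$ on $\Sigma(T)$, $\lambda(I)=1$ and
$\lambda(A)\le0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:unit}, the separation theorem applies to $\Sigma(T)$ and
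$u=I$ in the self-adjoint part of $\cV$. Extend the resulting functional
complex linearly.
\end{proof}

\section{Unitary representations from reflections}\label{s:reflections}

In this section a functional that is nonnegative on $\Sigma(T)$ is realized
by a vector in a representation. The \emph{reflection in} a subspace $\cG$
of a Hilbert space is the self-adjoint unitary equal to $I$ on
$\overline{\cG}$ and to $-I$ on $\cG^\perp$. A unitary that maps $\cG$ onto
itself preserves both summands, and so commutes with this reflection.

\begin{proposition}\label{p:rep}
If $\lambda:\cV\to\CC$ is linear and nonnegative on $\Sigma(T)$, then
there are a representation $\pi$ on a Hilbert space $\cF$ and a vector
$\xi\in\CC^K\otimes\cF$ such that
\[
 \lambda(X)=\langle X(\pi)\xi,\xi\rangle\qquad\text{for all }X\in\cV.
\]
\end{proposition}

\begin{proof}
\emph{The space.}
Let $\cR$ be the space of $1\times K$ polynomials supported in $T$, with
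the positive semidefinite form $\langle p,q\rangle=\lambda(q^*p)$. For
$g\in G$ we have $(gq)^*(gp)=q^*p$, so
\begin{equation}\label{e:invariant}
 \langle gp,gq\rangle=\langle p,q\rangle
 \qquad\text{whenever }p,\,q,\,gp,\,gq\in\cR.
\end{equation}
Divide by the null vectors and complete to get a Hilbert space $\cH$,
which is separable because $T$ is countable. Put $\cF=\cH\oplus\cH$. For
$p,q\in\cR$, let $(p,q)\in\cF$ denote the pair of their classes. Each
$a\in\fY$ satisfies $aT=T$, so by \eqref{e:invariant} the formula
$\rho(a)(p,q)=(ap,aq)$ defines a unitary representation of $\fY$ on $\cF$.
It commutes with the unitary $J$ that exchanges the two summands.

\smallskip
\emph{The generators.}
Let $R_j$ be the reflection in the graph
\[
 \cG_j=\{(p,x_jp):p\in\cR,\ x_jp\in\cR\}\subseteq\cF,
\]
and define the unitary
\begin{equation}\label{e:U}
 U_j=JR_j.
\end{equation}
Since $ax_j=x_ja$, each $\rho(a)$ maps $\cG_j$ onto itself. Hence
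$\rho(a)$ commutes with $R_j$, and so with $U_j$. If $x_j^2=e$, then $J$
also maps $\cG_j$ onto itself, because $(x_jp,p)=(q,x_jq)$ for $q=x_jp$.
In that case $J$ commutes with $R_j$, and $U_j^2=I$. Therefore, for either
choice of $\sW$, there is a representation $\pi$ of $G$ with
$\pi(x_j)=U_j$ and $\pi|_{\fY}=\rho$.

\smallskip
\emph{Their action.}
Suppose $p,x_jp\in\cR$. By \eqref{e:invariant}, $(p,-x_jp)$ is orthogonal
to $\cG_j$. Thus $R_j$ fixes $(p,x_jp)$ and negates $(p,-x_jp)$. Averaging
gives $R_j(p,0)=(0,x_jp)$, that is,
\begin{equation}\label{e:letter}
 \pi(x_j)(p,0)=(x_jp,0).
\end{equation}
Now let $c$ be a constant row and let $t=va\in T$, with $v\in\sW_{\le w}$
and $a\in\fY$. Start from $\pi(a)(c,0)=(ca,0)$ and apply the letters of
the reduced word $v$ from right to left. By \eqref{e:suffix}, each
intermediate polynomial lies in $\cR$. So \eqref{e:letter} applies at
every step, and
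\begin{equation}\label{e:word}
 \pi(t)(c,0)=(ct,0).
\end{equation}

\smallskip
\emph{The vector.}
Let $c_1,\dots,c_K$ be the standard basis rows and put
$\xi=\sum_k c_k^*\otimes(c_k,0)$. The polynomials
$X=(c_ks)^*(c_lt)=c_k^*c_l\,s^{-1}t$ with $s,t\in T$ span $\cV$. For such
an $X$, equation \eqref{e:word} gives
\[
 \langle X(\pi)\xi,\xi\rangle
 =\bigl\langle\pi(t)(c_l,0),\,\pi(s)(c_k,0)\bigr\rangle
 =\langle c_lt,c_ks\rangle=\lambda(X).\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

We now combine Lemma~\ref{l:separate} with Proposition~\ref{p:rep}. Let
$\tau$ be the left regular representation of $G$. The block matrix of
$A(\tau)$ is $(A_{gh^{-1}})_{g,h\in G}$, so $A(\tau)\succeq0$ implies
$A=A^*$.

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}

We have $A=A^*\in\cV$. If $A\notin\Sigma(T)$, then
Lemma~\ref{l:separate} and Proposition~\ref{p:rep} give a representation
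$\pi$ and a vector $\xi$ with
\[
 \|\xi\|^2=\lambda(I)=1,\qquad
 \langle A(\pi)\xi,\xi\rangle=\lambda(A)\le0,
\]
contrary to $A(\pi)\succ0$. Hence $A=B^*B$, where $B$ is a matrix
polynomial supported in $\sW_{\le w}\times F$ for some finite
$F\subseteq\fY$.

There is a $d\in\fY$ with $dF\subseteq\cY$, by induction on $|F|$. Indeed,
if $d$ works for $F$ and $f\in\fY$, write $df=a^{-1}b$ with $a,b\in\cY$;
then $ad$ works for $F\cup\{f\}$. Choose $M'$ with
$dF\subseteq\cY_{\le M'}$. Then $dB$ is analytic of bidegree at most
$(w,M')$, and $(dB)^*(dB)=B^*B=A$.\qed

\subsection{Proof of Corollary~\ref{c:uniform}}

Let $\mathcal P$ be the set of polynomials in question. For
$A\in\mathcal P$, the operator $A(\tau)\succeq0$ has identity blocks on its
diagonal, so $\|A_g\|\le1$ for all $g$. Thus $\mathcal P$ is a bounded
subset of a finite-dimensional space. Choose
$A^{(1)},\dots,A^{(n)}\in\mathcal P$ such that each $A\in\mathcal P$
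satisfies $\|A-A^{(i)}\|_1\le\epsilon/2$ for some $i$. By
Theorem~\ref{t:main}, there is an $M'\ge M$ such that
$A^{(i)}-\frac\epsilon2I\in\Sigma(T_{M'})$ for all $i$. For
$A\in\mathcal P$ and the corresponding $i$, Lemma~\ref{l:unit} now gives
\[
 A=\Bigl(A^{(i)}-\frac\epsilon2I\Bigr)
  +\Bigl(\frac\epsilon2I+A-A^{(i)}\Bigr)\in\Sigma(T_{M'}),
\]
as required.\qed

\subsection{Proof of Corollary~\ref{c:finite}}

A submonoid of a finite group is a subgroup. Hence $\cY=\fY$, and $T=T_M$
for $M=|\fY|$. Let $P$ be a nonzero finite rank projection on $\cE$ and
let $0<\delta\le1$. Theorem~\ref{t:main}, applied on the range of $P$,
gives $P(A+\delta I)P=C^*C$ with $C$ supported in $T$. Here the
coefficients of $C$ are extended by zero on $\ker P$. The operator
$Z=(C_s^*C_t)_{s,t\in T}$ on $\cE^{|T|}$ satisfies
\[
 Z\succeq0,\qquad \sum_{s,t\in T}Z_{s,t}\,s^{-1}t=P(A+\delta I)P.
\]
The coefficient of $e$ shows that $\|C_t\|^2\le\|A_e\|+1$ for each $t$, so
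$\|Z\|\le|T|(\|A_e\|+1)$. As $P\uparrow I$ and $\delta\downarrow0$, this
bounded net has a cluster point $Z'\succeq0$ in the weak operator
topology. Since $T$ is finite, $\sum_{s,t}Z'_{s,t}\,s^{-1}t=A$. Let $B_t$
be the block column of $(Z')^{1/2}$ indexed by $t$. Then
$B_s^*B_t=Z'_{s,t}$, and $B=\sum_tB_t\,t$ satisfies $B^*B=A$.\qed

\section{An example}\label{s:example}

The proof of Theorem~\ref{t:main} applies to other supports. Let $\Gamma$
be any free product of finitely many copies of $\ZZ$ and $\ZZ_2$. Replace
$\sW_{\le w}$ by a set $S\subseteq\Gamma$ that contains $e$ and is
connected by the edges $\{s,x_js\}$ lying in $S$. Equation
\eqref{e:letter} also reads $\pi(x_j^{-1})(x_jp,0)=(p,0)$, so
\eqref{e:word} follows by walking from $e$ to $v$ inside $S$. The rest of
the proof is unchanged. For free groups and trivial $\fY$, compare
\cite[Theorem 26]{Oz13}.

Connectedness cannot simply be omitted, even on the circle. The following
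example is of a well-known type.

\begin{example}
Let $\Gamma=\ZZ$ with generator $x$, let $\fY$ be trivial, and let
$S=\{e,x,x^3\}$. The polynomial
\[
 A=1+(2-x-x^{-1})^2=7-4(x+x^{-1})+(x^2+x^{-2})
\]
is supported in $S^{-1}S$, and $A(\pi)\succeq I$ for every $\pi$. Suppose
$A=B^*B$, where $B=b_0+b_1x+b_3x^3$ has column vectors as coefficients.
The coefficients of $x$ and $e$ give $b_0^*b_1=-4$ and
$\|b_0\|^2+\|b_1\|^2\le7$. Then $\|b_0+b_1\|^2\le-1$, which is
impossible.\qed
\end{example}

\begin{thebibliography}{JKLM26}

\bibitem[BT07]{BT07}
Mih\'aly Bakonyi, Dan Timotin,
\emph{Extensions of positive definite functions on free groups},
J. Funct. Anal. 246 (2007), 31--49.

\bibitem[Ch80]{Ch80}
Man-Duen Choi,
\emph{The full $C^*$-algebra of the free group on two generators},
Pacific J. Math. 87 (1980), 41--48.

\bibitem[Dr04]{Dr04}
Michael A. Dritschel,
\emph{On factorization of trigonometric polynomials},
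Integral Equations Operator Theory 49 (2004), 11--42.

\bibitem[Ha50]{Ha50}
Paul R. Halmos,
\emph{Normal dilations and extensions of operators},
Summa Brasil. Math. 2 (1950), 125--134.

\bibitem[HM04]{HM04}
J. William Helton, Scott McCullough,
\emph{A Positivstellensatz for non-commutative polynomials},
Trans. Amer. Math. Soc. 356 (2004), 3721--3737.

\bibitem[HMP04]{HMP04}
J. William Helton, Scott McCullough, Mihai Putinar,
\emph{A non-commutative Positivstellensatz on isometries},
J. Reine Angew. Math. 568 (2004), 71--80.

\bibitem[Ho58]{Ho58}
Alston S. Householder,
\emph{Unitary triangularization of a nonsymmetric matrix},
J. Assoc. Comput. Mach. 5 (1958), 339--342.

\bibitem[JKLM26]{JKLM26}
Abhay Jindal, Igor Klep, Jacob Levenson, Scott McCullough,
\emph{Fej\'er--Riesz factorization for free products},
arXiv:2611.08554 (2026).

\bibitem[KLM25]{KLM25}
Igor Klep, Jacob Levenson, Scott McCullough,
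\emph{Fej\'er--Riesz factorization for positive noncommutative
trigonometric polynomials},
arXiv:2511.09267 (2025).

\bibitem[Mc01]{Mc01}
Scott McCullough,
\emph{Factorization of operator-valued polynomials in several
non-commuting variables},
Linear Algebra Appl. 326 (2001), 193--203.

\bibitem[NT13]{NT13}
Tim Netzer, Andreas Thom,
\emph{Real closed separation theorems and applications to group algebras},
Pacific J. Math. 263 (2013), 435--452.

\bibitem[Oz13]{Oz13}
Narutaka Ozawa,
\emph{About the Connes embedding conjecture: algebraic approaches},
Jpn. J. Math. 8 (2013), 147--183; arXiv:1212.1700.

\bibitem[Ro68]{Ro68}
Marvin Rosenblum,
\emph{Vectorial Toeplitz operators and the Fej\'er--Riesz theorem},
J. Math. Anal. Appl. 23 (1968), 139--147.

\end{thebibliography}

\end{document}
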